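# EXACT DIFFUSION VERSUS GRADIENT TRACKING IN NONCONVEX MINIMAX OPTIMIZATION: TIGHT RATES AND A SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact Diffusion (ED) is believed to outperform gradient tracking (GT) for nonconvex minimax problems over sparse networks, but this belief rests on a comparison of upper bounds. We determine the worst-case round complexity of both strategies up to universal constants. Let $\kappa$ be the condition number, $K$ the number of agents, and $\delta=1-\lambda$ the spectral gap. If only the global cost satisfies a Polyak-Łojasiewicz condition, the two strategies tie at $\Theta(\kappa^2\delta^{-1}\varepsilon^{-2})$ rounds. If the local costs are strongly concave in the maximization variable, they separate: ED takes $\Theta((\kappa+1/\delta)\varepsilon^{-2})$ rounds and GT takes $\Theta((\kappa+\sqrt\kappa/\delta)\varepsilon^{-2})$. In that case we also reduce the leading per-agent sample complexity from $\kappa^3/(K\varepsilon^3)$ to $\kappa^{3/2}/(K\varepsilon^3)$ without changing the recursions. The upper bounds hold on every network, and the lower bounds hold on rings for all constant step sizes. Finally, on sufficiently long rings, ED with Chebyshev mixing is optimal among all zero-respecting methods, whereas GT with polynomial mixing is not.

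***Index Terms*—** Decentralized minimax optimization, exact diffusion, gradient tracking, STORM momentum, lower bounds

## 1. INTRODUCTION

We study $K\ge2$ networked agents that jointly solve

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),\tag{1}$$

where $J$ may be nonconvex in $x$ and agent $k$ observes a stream of samples $\xi_k$.

Most methods for (1) use GT. With STORM momentum [6], the method DM-HSGD [3] has per-agent sample complexity $\mathcal O(\kappa^3/(K\delta^2\varepsilon^3))$. The work [4] removes $\delta$ from this bound through repeated mixing. Cai, Alghunaim, and Sayed [1] instead combine STORM with ED [5] and obtain $\mathcal O(\kappa^3/(K\varepsilon^3)+\kappa^2/(\delta^2\varepsilon^2))$. Their unified analysis [2] gives GT the larger second term $\kappa^2/(\delta^3\varepsilon^2)$. A gap between upper bounds, however, may come from the proofs. This leads to the following question:

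*Q: Is Exact Diffusion actually faster than gradient tracking for nonconvex minimax problems, and by how much?*

The answer depends on whether concavity holds at each agent. With the best constant step sizes, the worst-case number of rounds is $\Theta(\Gamma\varepsilon^{-2})$, where $\Gamma$ is given in Table 1.

**Table 1.** The factor $\Gamma$.

| Setting | ED | GT |
|---|---|---|
| Earlier $\varepsilon^{-2}$ terms [1, 2] | $\kappa^2/\delta^2$ | $\kappa^2/\delta^3$ |
| Global Polyak-Łojasiewicz (PL) condition, tight | $\kappa^2/\delta$ | $\kappa^2/\delta$ |
| Local strong concavity (SC), tight | $\kappa+1/\delta$ | $\kappa+\sqrt\kappa/\delta$ |

Our contributions are as follows. 1) Under the assumptions of [1], ED has no worst-case advantage in rounds, and both strategies reach linear speedup after $\mathcal O(K^2/\delta^3)$ rounds, compared with $\mathcal O(K^2/\delta^6)$ in [1]. 2) Under local strong concavity, which holds in the experiment of [1], conditioning and connectivity enter the complexity of ED *additively*. No constant step sizes achieve this for GT. The separation vanishes for bounded $\kappa$, so it is caused by the maximizing player. 3) The separation survives accelerated mixing, which makes ED communication-optimal on long rings.

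Several earlier results are close to ours. For strongly convex minimization, the additive rate of ED is known [8]. The spectral dependence of GT for minimization is studied in [7, 9, 10]. For centralized gradient descent-ascent (GDA), the standard global analysis uses a step-size ratio of order $\kappa^2$ [11], while [12] shows that order $\kappa$ is necessary and locally sufficient under strong concavity. Smoothing [13, 14] and proximal acceleration [15] improve the dependence on $\kappa$ by changing the algorithm. Centralized lower bounds appear in [15–18]. Our proofs borrow the unified viewpoint of [7], the use of squared velocity as a Lyapunov function for saddle dynamics [19], and Chebyshev mixing [20].

**Notation.** We write $z=(x,y)$, and superscripts $x,y$ select blocks. Calligraphic letters stack local vectors, as in $\mathcal Z=\mathrm{col}\{z_1,\dots,z_K\}$, and $K\times K$ matrices act on the agent index. The centroid is $\bar z=\frac1K\sum_kz_k$, and $\widetilde{\mathcal Z}=\mathrm{col}\{z_k-\bar z\}$. Network norms and inner products are averaged over agents, so $\|\mathcal Z\|^2=\|\bar z\|^2+\|\widetilde{\mathcal Z}\|^2$. For any sequence, $\mathrm d\mathcal G_i=\mathcal G_i-\mathcal G_{i-1}$. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

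## 2. ALGORITHM DEVELOPMENT

### 2.1. Revisiting core techniques

Let $F_k=(\nabla_xJ_k,-\nabla_yJ_k)$ and $F=\frac1K\sum_kF_k$. Let $\widehat F_{k,i}$ be the corresponding field of $Q_k$, averaged over $b$ fresh samples at iteration $i\ge1$ and over $b_0$ samples at $i=0$. The STORM estimator starts from $g_{k,0}=\widehat F_{k,0}(z_0)$ and follows

$$g_{k,i}=(1-\beta)\big[g_{k,i-1}-\widehat F_{k,i}(z_{k,i-1})\big]+\widehat F_{k,i}(z_{k,i}).\tag{2}$$

Without noise, $g_{k,i}=F_k(z_{k,i})$ for every $\beta$.

### 2.2. Algorithm description

Let $W$ be the combination matrix, and let $M=\mathrm{diag}(\mu_xI,\mu_yI)$ act at each agent. All agents start at $z_0$, with $\mathcal Z_{-1}=\mathcal Z_0$ and $\mathcal G_{-1}=\mathcal T_{-1}=0$. The two strategies are

$$\text{ED:}\quad\mathcal Z_{i+1}=W(2\mathcal Z_i-\mathcal Z_{i-1}-M\,\mathrm d\mathcal G_i),\tag{3}$$

$$\text{GT:}\quad\mathcal T_i=W(\mathcal T_{i-1}+\mathrm d\mathcal G_i),\qquad\mathcal Z_{i+1}=W(\mathcal Z_i-M\mathcal T_i).\tag{4}$$

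For $b=1$, these are Algorithm 1 of [1] and DM-HSGD [3]. We count one iteration of either as one round.

### 2.3. Network representation

Introduce the velocity $\mathcal V_i=\mathrm d\mathcal Z_i$. After eliminating $\mathcal T_i$, both strategies become

$$\mathcal V_{i+1}=A\,\mathcal U_i-B\mathcal Z_i,\qquad\mathcal U_i=\mathcal V_i-M\,\mathrm d\mathcal G_i,\tag{5}$$

where $(A,B)=(W,I-W)$ for ED and $(A,B)=(W^2,(I-W)^2)$ for GT.

Recursion (5) is a damped oscillator. Both strategies have damping of order $\delta$. They differ in *stiffness*, the smallest nonzero eigenvalue of $B$:

$$\gamma=\delta\ \text{ for ED},\qquad\gamma=\delta^2\ \text{ for GT}.$$

## 3. THEORETICAL RESULTS

### 3.1. Assumptions

**Assumption 1 (Cost function).** *The maximum $P(x)=\max_yJ(x,y)$ is attained, $\inf P>-\infty$, and one of the following holds.*

- *(PL) For all $z$, $\|\nabla_yJ(z)\|^2\ge2\nu(P(x)-J(z))$.*
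- *(SC) Every $J_k(x,\cdot)$ is $\nu$-strongly concave.*

**Assumption 2 (Expected smoothness).** *For all $k,z,z'$,*
$$\mathbb E\|\nabla Q_k(z;\xi_k)-\nabla Q_k(z';\xi_k)\|^2\le L^2\|z-z'\|^2.$$

**Assumption 3 (Gradient noise).** *Samples are independent across agents and draws. Each $\nabla Q_k(z;\xi_k)$ has mean $\nabla J_k(z)$ and variance at most $\sigma^2$.*

**Assumption 4 (Network).** *The matrix $W$ is symmetric, doubly stochastic, and positive semidefinite, with second largest eigenvalue $\lambda=1-\delta<1$.*

Condition (SC) implies (PL). With (PL), these are the assumptions of [1], up to constant factors in $L$ and $\sigma$. We set $\kappa=L/\nu\ge1$ and measure accuracy by

$$R(z)=\|\nabla_xJ(z)\|^2+2L\big(P(x)-J(z)\big).$$

Smoothness gives $R(z)\ge\|\nabla J(z)\|^2$, and the latter is the criterion of [1]. A run of length $T$ is *$\varepsilon$-accurate* if $\frac1T\sum_{i<T}\mathbb ER(\bar z_i)\le\varepsilon^2$.

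The initial error is measured by any $\Delta>0$ such that

$$\Delta\ge P(x_0)-\inf P+\frac{\|\nabla_xJ(z_0)\|^2}{L}+\frac{\|\nabla_yJ(z_0)\|^2+\zeta_0^2}{\nu},\tag{6}$$

where $\zeta_0^2=\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2$. Remark 1 discusses the last term.

### 3.2. Main results

Let $\eta$ be a sufficiently small universal constant. Both upper bounds use

$$\beta=\frac{L^2\mu_y^2}{\eta Kb},\qquad b_0=\Big\lceil\frac b\beta+\frac{\kappa\sigma^2}{L\Delta}\Big\rceil.\tag{7}$$

**Theorem 1 (Global PL).** *Let Assumptions 1–4 hold with (PL). Set $r=\kappa^2$, $\mu_x=\eta\mu_y/r$, and $L\mu_y\le\eta^2\delta$. Then ED and GT satisfy, for every $T\ge1$,*

$$\frac1T\sum_{i=0}^{T-1}\mathbb ER(\bar z_i)\le Cr\Big(\frac{\Delta}{\mu_yT}+\frac{L^2\mu_y^2\sigma^2}{K^2b^2}\Big).\tag{8}$$

**Theorem 2 (Local strong concavity).** *Let Assumptions 1–4 hold with (SC). Set $r=\kappa$, $\mu_x=\eta\mu_y/r$, and*

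$$L\mu_y\le\eta^2\min\{1,\ \kappa\delta,\ \sqrt{\kappa\gamma},\ b/\kappa\}.\tag{9}$$

*Then ED and GT satisfy (8) for every $T\ge1$.*

**Corollary 1.** *Let $\varepsilon^2\le L\Delta$, and take $\Gamma$ from the tight rows of Table 1. Each strategy can be made $\varepsilon$-accurate with*

$$T=\mathcal O\Big(\frac{\Gamma L\Delta}{\varepsilon^2}\Big),\qquad bT=\mathcal O\Big(\frac{r^{3/2}L\Delta\sigma}{K\varepsilon^3}+\frac{(\kappa^2+\Gamma)L\Delta}{\varepsilon^2}\Big).\tag{10}$$

*The initial batch is $\mathcal O(r\sigma^2/(K\varepsilon^2))$ plus terms independent of $\varepsilon$. Alternatively, with $b=1$, the right-hand side of (8) can be made*

$$\mathcal O\Big(r\Big(\frac{L\Delta\sigma}{KT}\Big)^{2/3}+\frac{(\kappa^2+\Gamma)L\Delta}{T}\Big).\tag{11}$$

*Proof.* Ignoring the constraint involving $b$, the largest permitted $\mu=L\mu_y$ is of order $r/\Gamma$. For ED under (SC), this uses $\sqrt{\kappa/\delta}\le\kappa+1/\delta$. Choose $T\asymp\Gamma L\Delta/\varepsilon^2$ and $b\asymp1+\kappa\mu+\sqrt r\mu\sigma/(K\varepsilon)$, omitting $\kappa\mu$ under (PL). Then (7) and (8) give the first two claims. For (11), set $b=1$ and minimize (8) over the permitted $\mu_y$. □

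Under (PL), treating $L,\Delta,\sigma$ as constants, the first term of (11) dominates once $T\gtrsim K^2/\delta^3$. Under (SC), the leading total sample count is $\kappa^{3/2}L\Delta\sigma\varepsilon^{-3}$. This is the order of the centralized lower bound proved in a related model in [18].

For the lower bounds, a *ring* has $K\ge3$ agents, neighbor weights $w\in(0,1/4]$, and self-weights $1-2w$. Throughout these bounds, $\kappa$ exceeds a universal constant.

**Theorem 3 (Tightness).** *Consider a ring with $\lambda\ge1/2$, either strategy, and either condition (PL) or (SC). Let $T\ge C\delta^{-2}\log\kappa$. For all $\mu_x,\mu_y,\Delta>0$, some noise-free instance satisfying that condition, Assumptions 1–4, and (6) has*

$$\frac1T\sum_{i=0}^{T-1}\|\nabla J(\bar z_i)\|^2\ge cL\Delta\min\{1,\Gamma/T\}.\tag{12}$$

Thus Table 1 is tight both for $R$ and for the criterion of [1]. When $\delta\asymp1/\kappa$ and (SC) holds, ED takes $\Theta(\kappa\varepsilon^{-2})$ rounds, as centralized GDA does, while GT takes $\Theta(\kappa^{3/2}\varepsilon^{-2})$.

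We next allow $W$ to be replaced by a polynomial $p(W)$ of degree $m$, at a cost of $m$ rounds per iteration. A decentralized method is *zero-respecting* if it starts at zero and each agent queries, sends, and outputs only vectors supported on coordinates that were nonzero in its earlier gradients or received messages. Local computation is unlimited.

**Theorem 4 (Accelerated mixing).** *Let Assumptions 1–4 hold with (SC), and let $\varepsilon$ be sufficiently small.*

*(a) On every network, ED with a suitable polynomial is $\varepsilon$-accurate after $\mathcal O((\kappa+\sqrt{\kappa/\delta})L\Delta/\varepsilon^2)$ rounds. Its sample bound is (10) with $\Gamma=\kappa$.*

*(b) On a ring with $w=1/4$, every zero-respecting method needs $\Omega(\sqrt{\kappa/\delta}\,L\Delta/\varepsilon^2)$ rounds in the worst case to output a point with $\mathbb ER\le\varepsilon^2$.*

*(c) On that ring, fix any polynomial $p:[0,1]\to[0,1]$ with $p(\lambda)<p(1)=1$. For any constant step sizes, GT with $p(W)$ needs $\Omega(\kappa^{3/4}\delta^{-1/2}L\Delta/\varepsilon^2)$ rounds in the worst case.*

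Parts (a) and (b) match when $\delta\le1/\kappa$. With exact gradients, simulating an accelerated centralized method [15] by repeated mixing gives this order up to logarithms. ED attains it with stochastic gradients, without logarithms or proximal subproblems.

**Remark 1 (Initialization).** Theorem 1 remains valid if the last term of (6) is replaced by $P(x_0)-J(z_0)+(\|\nabla_yJ(z_0)\|^2+\zeta_0^2)/L$. In Theorem 2, the factor $1/\nu$ can be removed by a one-time initialization. The term $\nabla_yJ(z_0)$ vanishes if $y_0$ is a best response. Also, the proofs use $\mathcal G_{-1}$ only through its zero mean and through $\mathrm d\mathcal G_0$. Choosing $\mathcal G_{-1}=(I-W^n)\mathcal G_0$ with $n=\lceil\delta^{-1}\log\kappa\rceil$ therefore divides $\zeta_0^2$ by at least $\kappa$.

Theorem 3 is proved in Section 4, and the other theorems in the appendices.

## 4. WORST-CASE EXAMPLES

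Normalize $L=1$. Replacing $J_k(z)$ by $t^2J_k(z/t)$ and $z_0$ by $tz_0$ multiplies both $\Delta$ and all squared gradients by $t^2$. It therefore suffices to bound

$$\varrho=\frac1{T\Delta}\sum_{i<T}\|\nabla J(\bar z_i)\|^2.$$

Let $\phi_k=(\cos(2\pi k/K),\sin(2\pi k/K))$. These unit vectors satisfy $\sum_k\phi_k=0$ and $\frac1K\sum_k\phi_k\phi_k^\top=I/2$. On $\mathrm{col}\{\phi_k\}$, the matrices $A$ and $B$ act as scalars $a$ and $\gamma$, where $a\in\{\lambda,\lambda^2\}$. Hence $a\ge1/4$ and $a+\gamma\le1$. If all local costs coincide, both strategies reduce to GDA.

We need one scalar fact. If $\alpha,\omega\ge0$, $\alpha+\omega\le1$, $v^+=\alpha u-\omega z$, and $z^+=z+v^+$, then

$$(v^+)^2+\omega(z^+)^2\le\alpha u^2+\omega z^2.\tag{13}$$

For $\omega<1$, this follows from the identity $(v^+)^2+\frac{\omega}{1-\omega}(z^+)^2=\frac{\alpha^2}{1-\omega}u^2+\omega z^2$. For $\omega=1$, it is an equality.

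**Example 1 (Large ascent step).** Suppose $\mu_y\ge3$. Take $J_k=-y^2/2$ and $y_0=1$. Then $\Delta=\kappa$ and $|y_i|\ge2^i$, so $\varrho\gtrsim1$.

**Example 2 (Small step-size ratio; compare [12]).** Suppose $\mu_y\le\kappa\mu_x/2$. Take $J_k=-s^2/2$, where $s=x/\sqrt2-y/\sqrt\kappa$ and $s_0=1$. Then $P=0$, $\Delta=3/2$, and

$$s_{i+1}=(1+\mu_x/2-\mu_y/\kappa)s_i.$$

The gradient never decreases, so $\varrho\gtrsim1$. From now on we may assume

$$\kappa\mu_x/2<\mu_y<3.\tag{14}$$

**Example 3 (Drag from heterogeneous coupling).** For $x\in\mathbb R$ and $y\in\mathbb R^2$, start at zero and take

$$J_k=f(x)+\tfrac14x\langle\phi_k,y\rangle-\tfrac18\|y\|^2,\qquad f(x)=-x+\tfrac14(x-4T/\Lambda)_+^2,$$

where

$$\Lambda=\frac1{\mu_x}+\frac{a\mu_y}{16\gamma}.$$

These costs are $1$-smooth and satisfy (SC), with $P=f$ and $\Delta=4T/\Lambda+2$. The coupling cancels in $J$, but it slows the algorithm.

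First run the algorithm with $f(x)=-x$. The iterates have the form $x_{k,i}=x_i$ and $y_{k,i}=4t_i\phi_k$, with $t_0=t_1=0$. Recursion (5) gives $x_{i+1}=x_i+\mu_x(1-t_i)$ and, for $i\ge1$,

$$\mathrm dt_{i+1}=\alpha\,\mathrm dt_i-\omega(t_i-t^*),\tag{15}$$

where

$$q=a\mu_x\mu_y/16,\qquad\alpha=a(1-\mu_y/4)+q,\qquad\omega=q+\gamma,\qquad t^*=q/\omega.$$

By (14), $\alpha\ge0$ and $\alpha+\omega\le1$. Applying (13) to $t_i-t^*$ gives $|t_i-t^*|\le t^*$, so $0\le t_i\le2$. Summing (15) then gives

$$\omega\sum_{i=1}^{n-1}(t^*-t_i)=t_n-\alpha t_{n-1}\le2.$$

Since $1-t^*=\gamma/\omega$ and $T\ge1/\gamma$, every $n\le T$ satisfies

$$x_n\le\mu_x(n\gamma+3)/\omega\le4T/\Lambda.$$

The trajectory is therefore the same for the actual $f$, and $\|\nabla J(\bar z_i)\|=1$ throughout. Consequently,

$$\varrho\gtrsim\min\{1,\Lambda/T\}.\tag{16}$$

By (14), $\Lambda\ge1/\mu_x\ge\kappa/6$ and

$$\Lambda\ge\frac1{\mu_x}+\frac{\kappa\mu_x}{128\gamma}\gtrsim\sqrt{\kappa/\gamma}.$$

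With $\gamma=\delta^2$, this proves (12) for GT under (SC).

**Example 4 (Negative curvature overcomes damping).** For $(s,u)\in\mathbb R\times\mathbb R^2$, let

$$\psi_k(s,u)=\tfrac1{24}\big[s^2+2s\langle\phi_k,u\rangle+6\|u\|^2-10\langle\phi_k,u\rangle^2\big]-\langle\phi_k,u\rangle.$$

Each $\psi_k$ is $1$-smooth, and their average is $(s^2+\|u\|^2)/24$. We use this function in two ways:

- $J_k=\psi_k(x)-y^2/2$ satisfies (SC), and we put $\mu=\mu_x$.
- $J_k=-\psi_k(y)$ satisfies (PL), and we put $\mu=\mu_y$.

Starting at zero gives $\Delta=\kappa$ in both cases. Suppose $\mu\ge48\delta$, and let $h=\mu/12\in[4\delta,1/4]$. Agent $k$ holds $(s_i,t_i\phi_k)$, where $s_0=t_0=0$, $q_0=a\mu$, and

$$s_{i+1}=(1-h)s_i-ht_i,\qquad t_{i+1}=a[(1+4h)t_i-hs_i]+q_i,\qquad q_{i+1}=q_i-\gamma t_{i+1}.$$

Since $\delta\le1/16$ here, the determinant of this linear map is

$$D=a(1+3h-5h^2)\ge(1-2\delta)(1+7\delta)\ge1+4\delta.$$

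Also, $s_0=s_1=0$ and $|s_2|=ah\mu\ge\delta^2$. By the Cayley–Hamilton theorem, the Hankel matrix $[s_{i+j+l}]_{j,l=0}^2$ has determinant $-D^is_2^3$. Hadamard's inequality yields

$$\sum_{j=0}^4s_{i+j}^2\ge(1+4\delta)^{2i/3}\delta^4.$$

We have $\|\nabla J(\bar z_i)\|=|s_i|/12$. Taking $i=T-5$ and using $T\ge C\delta^{-2}\log\kappa$ gives $\varrho\gtrsim1$.

Under (SC), we may thus assume $\mu_x<48\delta$. Then $\Lambda\gtrsim\kappa+1/\delta$, and (16) proves (12) for ED. Under (PL), we may assume $\mu_y<48\delta$.

**Example 5 (PL requires the ratio $\kappa^2$).** Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Fix a smooth $\chi$ supported in $[1/2,2]$, with $\chi(1)=0$ and $\chi'(1)=1$. Fix a smooth cutoff $\chi_0$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $|\tau|\le2$, define

$$U_x(y)=y\,e^{\mathrm j\tau\chi_0(|x|)\chi(|y|)},\qquad J_k=\ell\langle x,U_x(y)\rangle-\tfrac{\nu'}2|y|^2.$$

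The map $U_x$ preserves the modulus. Its inverse is obtained by negating $\tau$ and has a universal Lipschitz constant $C_1$. Hence $J(x,\cdot)$ is a $\nu'$-strongly concave quadratic composed with $U_x$. It satisfies (PL) when $\nu'=C_1^2/\kappa$, and $P(x)=\ell^2|x|^2/(2\nu')$.

The function $\langle x,U_x(y)-y\rangle$ is smooth and compactly supported, with Hessian bounded uniformly in $\tau$. Thus $J$ is $1$-smooth for a small universal $\ell\le1/3$ and large $\kappa$.

Suppose $\mu_y/\mu_x\le(\ell/\nu')^2$. Put $q=\ell^2\mu_x\mu_y\le1$, and define $\theta\in(0,\pi/3]$, $\rho$, and $\tau$ by

$$|e^{\mathrm j\theta}-1|^2=q,\qquad\rho=\frac{1-e^{-\mathrm j\theta}}{\ell\mu_y},\qquad\tau=\frac{\mu_y\nu'-q}{\sin\theta}.$$

Since $\sin\theta\ge\sqrt{3q}/2$, we have $|\tau|\le2$. Also, $|\rho|^2=\mu_x/\mu_y<2/\kappa$. At points with $|y|=1$ and $x=\rho y$,

$$\nabla_xJ=\ell y,\qquad\nabla_yJ=(\ell\rho+\ell\tau\operatorname{Im}\rho-\nu')y=\frac{e^{\mathrm j\theta}-1}{\mu_y}\,y.$$

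Because $\rho(e^{\mathrm j\theta}-1)=-\ell\mu_x$, one GDA step multiplies both $x$ and $y$ by $e^{\mathrm j\theta}$. Starting from $(\rho,1)$, the iterates rotate forever with gradient norm at least $\ell$. Moreover, $\Delta\lesssim1+\kappa\mu_x/\mu_y\lesssim1$, so $\varrho\gtrsim1$.

Under (PL), the only remaining case is $\mu_y<48\delta$ and $\mu_y/\mu_x\gtrsim\kappa^2$. Then $\Lambda\ge1/\mu_x\gtrsim\kappa^2/\delta$, and (16) completes the proof of Theorem 3. □

Examples 1–3 bound the gradient from below at every iterate. Hence, for sufficiently small $\varepsilon$, runs shorter than $C\delta^{-2}\log\kappa$ cannot be $\varepsilon$-accurate on all instances either.

## 5. CONCLUSIONS

We determined when ED is faster than GT for nonconvex minimax optimization. Under a global PL condition, local curvature of the wrong sign must be controlled by network damping, and the two strategies tie. Under local strong concavity, the ascent step can be much larger. Stiffness then limits GT, while ED attains an additive rate.

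Our lower bounds concern communication, and those specific to ED and GT assume constant step sizes. We do not claim that the term $\kappa^2\varepsilon^{-2}$ in the sample bound is necessary under (SC), or that $\kappa^3\varepsilon^{-3}/K$ is tight for these strategies under (PL).

## APPENDIX A. TWO LEMMAS

Divide the costs by $L$, so that $L=1$ and $\nu=1/\kappa$. Constants hidden by $\lesssim$ do not depend on $\eta$. Unmarked sums run over $i=1,\dots,T$, and $\sum_{i<T}$ starts at $0$. The symbol $\mathbb E_i$ conditions on all samples drawn before iteration $i$, which determine $\mathcal Z_i$. All second moments are finite by induction. Define the mutually dual norms

$$\|\mathcal Z\|_\star^2=\frac{\|\mathcal Z^x\|^2}{\mu_x}+\frac{\|\mathcal Z^y\|^2}{\mu_y},\qquad\|\mathcal G\|_M^2=\mu_x\|\mathcal G^x\|^2+\mu_y\|\mathcal G^y\|^2,$$

and the energies

$$\widetilde H_i=\|\widetilde{\mathcal V}_i\|_\star^2+\|B^{1/2}\mathcal Z_i\|_\star^2,\qquad H_i=\widetilde H_i+\|\bar v_i\|_\star^2.$$

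**Lemma 1 (Energy and disagreement).** *We have $\bar v_{i+1}=\bar u_i=-M\bar g_i$ and $\mathbb EH_1\le2\mu_y\Delta/\kappa$. Moreover,*

$$\widetilde H_{i+1}\le\widetilde H_i-\|\widetilde{\mathcal V}_i\|_\star^2+(1-\delta)\|\widetilde{\mathcal U}_i\|_\star^2,\tag{17}$$

$$\sum\mathbb E\|\widetilde{\mathcal Z}_i\|_\star^2\le\frac2\gamma\sum\mathbb E\|\widetilde{\mathcal V}_i\|_\star^2+\frac1{\gamma^2}\sum\mathbb E\|\mathbb E_i\mathrm d\mathcal G_i\|_M^2+\frac{\mathbb E(\widetilde H_T+\widetilde H_{T+1})}{\gamma^{3/2}}.\tag{18}$$

*Proof.* Averaging (5) and telescoping gives the first identity. In any other eigendirection of $W$, each scalar coordinate obeys

$$v_{i+1}=\alpha(v_i-h_i)-\omega z_i,\qquad z_0=v_0=0.$$

Here $h_i$ is the corresponding coordinate of $M\,\mathrm d\mathcal G_i$, with $0\le\alpha\le1-\delta$, $\omega\ge\gamma$, and $\alpha+\omega\le1$. Summing (13) with the weights of $\|\cdot\|_\star$ proves (17). In particular,

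$$\mathbb EH_1\le\mathbb E\|\mathcal G_0\|_M^2\le\mu_x\|\nabla_xJ(z_0)\|^2+\mu_y\Big(\|\nabla_yJ(z_0)\|^2+\zeta_0^2+\frac{\sigma^2}{b_0}\Big)\le\frac{2\mu_y\Delta}\kappa.$$

Next multiply the scalar recursion by $z_i$ and sum. The identities

$$2\sum z_iv_i=z_T^2+\sum v_i^2,\qquad2\sum z_iv_{i+1}=z_T^2-\sum v_i^2+2z_Tv_{T+1}$$

give

$$\omega\sum z_i^2\le\sum v_i^2-z_Tv_{T+1}-\alpha\sum z_ih_i.$$

In expectation, we may replace $h_i$ by $\mathbb E_ih_i$. Now use

$$|z_i\mathbb E_ih_i|\le\frac\omega2z_i^2+\frac{(\mathbb E_ih_i)^2}{2\omega},\qquad|z_Tv_{T+1}|\le\frac{\omega z_T^2+v_{T+1}^2}{2\sqrt\omega}.$$

Rearranging, dividing by $\omega/2$, and summing over coordinates gives (18). □

Write $\mathcal F_i=\mathrm{col}\{F_k(z_{k,i})\}$, $\mathcal E_i=\mathcal G_i-\mathcal F_i$, and

$$\mathsf V=T\beta^2\sigma^2+\sum\mathbb E\|\mathcal V_i\|^2.$$

**Lemma 2 (STORM error).** *We have $\mathbb E_i\mathrm d\mathcal E_i=-\beta\mathcal E_{i-1}$ for $i\ge1$, and*

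$$\beta\sum_{i=0}^T\mathbb E\|\mathcal E_i\|^2\le\frac{4\mathsf V}b,\qquad\sum\mathbb E\|\mathrm d\mathcal E_i\|^2\le\frac{6\mathsf V}b,$$

$$\sum_{i=0}^T\mathbb E\|\bar e_i\|^2\le\frac{4\eta\mathsf V}{\mu_y^2},\qquad\mathbb E\|\bar e_T\|^2\le\frac\Delta\kappa+\frac{2\mathsf V}b.$$

*Proof.* By (2), $\mathcal E_i=(1-\beta)\mathcal E_{i-1}+\mathcal N_i$, where

$$n_{k,i}=(\widehat F_{k,i}-F_k)(z_{k,i})-(1-\beta)(\widehat F_{k,i}-F_k)(z_{k,i-1}).$$

Conditionally on the past, these vectors are centered and independent across agents. They satisfy $\mathbb E_i\|\mathcal N_i\|^2\le2(\beta^2\sigma^2+\|\mathcal V_i\|^2)/b$. Therefore $\sum\mathbb E\|\mathcal N_i\|^2\le2\mathsf V/b$, and

$$\mathbb E\|\mathcal E_i\|^2\le\frac{\sigma^2}{b_0}+\sum_{j=1}^i(1-\beta)^{i-j}\mathbb E\|\mathcal N_j\|^2,\qquad\mathbb E\|\bar e_i\|^2=\frac1K\mathbb E\|\mathcal E_i\|^2.$$

Also, $\mathbb E\|\mathrm d\mathcal E_i\|^2=\mathbb E\|\mathcal N_i\|^2+\beta^2\mathbb E\|\mathcal E_{i-1}\|^2$. The claims follow by summation, using (7) and $\beta\le1$. □

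## APPENDIX B. PROOF OF THEOREM 1

**Step 1: Network error.** Smoothness and Lemma 2 give $\sum\mathbb E\|\mathrm d\mathcal G_i\|_M^2\le14\mu_y\mathsf V$. Young's inequality turns (17) into

$$\widetilde H_{i+1}\le\widetilde H_i-\tfrac\delta2\|\widetilde{\mathcal V}_i\|_\star^2+\tfrac2\delta\|\mathrm d\mathcal G_i\|_M^2.$$

Sum this inequality, and then apply (18) with $\gamma\ge\delta^2$ and Jensen's inequality. We obtain

$$\max_{i\le T+1}\mathbb E\widetilde H_i+\delta\sum\mathbb E\|\widetilde{\mathcal V}_i\|_\star^2+\delta^3\sum\mathbb E\|\widetilde{\mathcal Z}_i\|_\star^2\lesssim\mu_y\Delta+\mu_y\mathsf V/\delta.$$

Let $\epsilon_i=\|\bar g_i-F(\bar z_i)\|\le\|\bar e_i\|+\|\widetilde{\mathcal Z}_i\|$ and $\mathsf E=\sum_{i<T}\mathbb E\epsilon_i^2$. Since $\|\cdot\|^2\le\mu_y\|\cdot\|_\star^2$ and $\mu_y\le\eta^2\delta$, the last display and Lemma 2 yield

$$\sum\mathbb E\|\widetilde{\mathcal V}_i\|^2+\mu_y^2\mathsf E\lesssim\mu_y\Delta+\eta\mathsf V.\tag{19}$$

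**Step 2: Descent.** For a $1$-smooth $J$ satisfying (PL), the function $P$ is differentiable with a $2\kappa$-Lipschitz gradient [21, Lemma A.5]. Hence $P-J(\cdot,y)$ is nonnegative and $3\kappa$-smooth, which gives

$$\|\nabla P-\nabla_xJ\|^2\le6\kappa(P-J)\le3\kappa^2\|\nabla_yJ\|^2.$$

Let $\Psi=2P-J\ge\inf P$ and $Y_i=\|\nabla_yJ(\bar z_i)\|$. Then $\|\nabla_x\Psi(\bar z_i)-\bar g_i^x\|\le4\kappa Y_i+\epsilon_i$ and $\nabla_y\Psi=F^y$. Smoothness and the identity $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ give

$$\begin{aligned}\Psi(\bar z_{i+1})-\Psi(\bar z_i)\le{}&-\tfrac12\|\bar g_i\|_M^2-(\tfrac12\mu_y-16\kappa^2\mu_x)Y_i^2+2\mu_y\epsilon_i^2\\&+2\kappa\|\bar v_{i+1}^x\|^2+\tfrac12\|\bar v_{i+1}\|^2.\end{aligned}$$

For small $\eta$, the right-hand side is at most $-\frac14(\|\bar g_i\|_M^2+\mu_yY_i^2)+2\mu_y\epsilon_i^2$. Since $\Psi(z_0)-\inf P\le\Delta$,

$$\mathsf G:=\sum_{i<T}\mathbb E\big(\|\bar g_i\|_M^2+\mu_yY_i^2\big)\le4\Delta+8\mu_y\mathsf E.\tag{20}$$

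**Step 3: Conclusion.** We have $\sum\mathbb E\|\bar v_i\|^2\le\mu_y\mathsf G$. Thus (19) and (20) imply $\mathsf V\lesssim T\beta^2\sigma^2+\mu_y\Delta+\eta\mathsf V$, and the last term can be absorbed. Finally, $R(\bar z_i)\le2\|\bar g_i^x\|^2+2\epsilon_i^2+\kappa Y_i^2$, so

$$\sum_{i<T}\mathbb ER(\bar z_i)\lesssim\frac{\mathsf G+\mu_y\mathsf E}{\mu_x}\lesssim\frac{\Delta}{\mu_x}+\frac{T\beta^2\sigma^2}{\mu_x\mu_y}.$$

Substituting $\mu_x$ and $\beta$ gives (8). The initial error entered only through $\mathbb EH_1\lesssim\mu_y\Delta$ and $\Psi(z_0)-\inf P\le\Delta$, which justifies the first claim of Remark 1. □

## APPENDIX C. PROOF OF THEOREM 2

The key point is that the coupling between $x$ and $y$ cancels in the energy $H_i$. All motion in the network can then be charged to the motion of the centroid of $x$. Conditions (7) and (9) imply

$$\frac\kappa{\mu_y}=\frac\eta{\mu_x},\qquad8\mu_x\le\delta,\qquad\mu_x\mu_y\le\eta^2\gamma,\qquad\kappa\mu_y\le\eta^2b,\qquad\kappa\beta\le\mu_y.\tag{21}$$

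**Step 1: Cancellation of the coupling.** For each $k$ and $i\ge1$, the gradient increment has the form

$$\nabla J_k(z_{k,i})-\nabla J_k(z_{k,i-1})=\begin{pmatrix}S_1&S_2\\S_2^\top&-S_3\end{pmatrix}v_{k,i},$$

where the matrix is symmetric with norm at most $1$, and $S_3\succeq I/\kappa$. For twice continuously differentiable costs, integrate the Hessian along the segment. In general, mollify and take a convergent subsequence of the resulting matrices.

The block $S_2$ cancels in $\langle v_{k,i},F_k(z_{k,i})-F_k(z_{k,i-1})\rangle$. Hence

$$D_i:=\langle\mathcal V_i,\mathrm d\mathcal F_i\rangle+2\|\mathcal V_i^x\|^2$$

is at least the average over agents of $\|v_{k,i}^x\|^2+\langle v_{k,i}^y,S_3v_{k,i}^y\rangle$. It follows that

$$\|\mathcal V_i\|^2\le\kappa D_i,\qquad\|\mathcal V_i\|_\star^2\le D_i/\mu_x,\qquad\|\mathrm d\mathcal F_i\|_M^2\le3\mu_yD_i.\tag{22}$$

The last bound uses $\|\mathrm d\mathcal F_i^x\|^2\le\kappa D_i$ and $\|\mathrm d\mathcal F_i^y\|^2\le2D_i$, the latter because $S_3^2\preceq S_3$. Define

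$$\mathsf X=\sum_{i<T}\mathbb E\|\bar g_i^x\|^2,\qquad\mathsf S=\frac{T\beta^2\sigma^2}\kappa+\sum\mathbb ED_i+\max_{i\le T+1}\mathbb EH_i.$$

Then $\mathsf V\le\kappa\mathsf S$ and $\mu_y\mathsf V/b\le\eta^2\mathsf S$.

**Step 2: Energy balance.** Adding the centroid identity to (17) gives

$$H_{i+1}\le H_i-2\langle\mathcal V_i,\mathrm d\mathcal G_i\rangle+\|\mathrm d\mathcal G_i\|_M^2-\delta\|\widetilde{\mathcal U}_i\|_\star^2.$$

Nonconvexity enters through $-2\langle\mathcal V_i,\mathrm d\mathcal F_i\rangle=-2D_i+4\|\mathcal V_i^x\|^2$. Since $\mathcal V_i=\mathcal U_i+M\,\mathrm d\mathcal G_i$,

$$4\|\mathcal V_i^x\|^2\le4\mu_x^2\|\bar g_{i-1}^x\|^2+8\mu_x\|\widetilde{\mathcal U}_i\|_\star^2+8\mu_x\|\mathrm d\mathcal G_i\|_M^2.$$

Damping absorbs the middle term because $8\mu_x\le\delta$. Taking expectations, for $i\ge1$,

$$\mathbb EH_{i+1}\le\mathbb E\big[H_i-2D_i+4\mu_x^2\|\bar g_{i-1}^x\|^2+2\beta\langle\mathcal V_i,\mathcal E_{i-1}\rangle+2\|\mathrm d\mathcal G_i\|_M^2\big].$$

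By (22), the last two terms together are at most

$$(\tfrac12+12\mu_y)D_i+2\kappa\beta^2\|\mathcal E_{i-1}\|^2+4\mu_y\|\mathrm d\mathcal E_i\|^2.$$

The coefficient of $D_i$ here is at most $1$. By Lemma 2 and (21), the two error terms have expected sum at most $32\eta^2\mathsf S$. Summing up to each horizon $n\le T$ and absorbing this contribution gives

$$\mathsf S\lesssim\frac{\mu_y\Delta+T\beta^2\sigma^2}\kappa+\mu_x^2\mathsf X.\tag{23}$$

**Step 3: Disagreement.** We have $\mathbb E_i\mathrm d\mathcal G_i=\mathrm d\mathcal F_i-\beta\mathcal E_{i-1}$. Hence (22) and Lemma 2 give $\sum\mathbb E\|\mathbb E_i\mathrm d\mathcal G_i\|_M^2\lesssim\mu_y\mathsf S$. By (18) and (21),

$$\sum\mathbb E\|\widetilde{\mathcal Z}_i\|_\star^2\lesssim\Big(\frac1{\gamma\mu_x}+\frac{\mu_y}{\gamma^2}+\frac1{\gamma^{3/2}}\Big)\mathsf S\lesssim\frac{\mathsf S}{\gamma\mu_x}.\tag{24}$$

**Step 4: The maximization gap.** Fix $i$ and put $p_k=\nabla_yJ_k(\bar x_i,y_{k,i})$. Expand $J_k(\bar x_i,\cdot)$ around $y_{k,i}$. Use strong concavity for an upper bound at an arbitrary $y$, and smoothness for a lower bound at $\bar y_i$. Subtracting and averaging gives

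$$J(\bar x_i,y)-J(\bar z_i)\le\langle\bar p,y-\bar y_i\rangle-\frac{\|y-\bar y_i\|^2}{2\kappa}+\frac12\|\widetilde{\mathcal Z}_i^y\|^2.$$

Here $\|\bar p\|\le\|\bar g_i^y\|+\|\bar e_i\|+\|\widetilde{\mathcal Z}_i^x\|$. Define

$$G_i=\kappa\|\bar g_i^y\|^2+\kappa\|\bar e_i\|^2+\mu_y\|\widetilde{\mathcal Z}_i\|_\star^2.$$

Maximizing over $y$ and using $\mu_y/\mu_x\ge\kappa$, we obtain

$$P(\bar x_i)-J(\bar z_i)+\|\widetilde{\mathcal Z}_i\|^2\lesssim G_i,\qquad R(\bar z_i)\lesssim\|\bar g_i^x\|^2+G_i.\tag{25}$$

Recall that $\bar g_i^y=-\bar v_{i+1}^y/\mu_y$. Lemma 2 and (21), (22), (24) now give

$$\sum_{i<T}\mathbb EG_i\lesssim\Big(\frac{\kappa^2}{\mu_y^2}+\frac{\mu_y}{\gamma\mu_x}\Big)\mathsf S\lesssim\frac{\mathsf S}{\mu_x^2},\tag{26}$$

$$\mathbb EG_T\le\frac{\kappa\,\mathbb EH_{T+1}}{\mu_y}+\Delta+\frac{2\kappa\mathsf V}b+\frac{\mu_y\mathbb EH_T}\gamma\lesssim\Delta+\frac{\eta\mathsf S}{\mu_x}.\tag{27}$$

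**Step 5: Descent of the local linear models.** In place of $J(\bar z_i)$, we follow

$$\Phi_i=\frac1K\sum_k\big[J_k(z_{k,i})+\langle\nabla J_k(z_{k,i}),\bar z_i-z_{k,i}\rangle\big].$$

With this choice, disagreement is multiplied only by gradient increments, which (22) controls. Indeed, smoothness gives

$$\Phi_{i+1}-\Phi_i\le\Big\langle\frac1K\sum_k\nabla J_k(z_{k,i}),\bar v_{i+1}\Big\rangle+\frac12\|\mathcal V_{i+1}\|^2+\|\mathrm d\mathcal F_{i+1}\|_M\|\widetilde{\mathcal Z}_{i+1}\|_\star.$$

The inner product is at most

$$-\mu_x\|\bar g_i^x\|^2+\|\mathcal V_{i+1}\|^2/\mu_y+\|\bar e_i\|\,\|\mathcal V_{i+1}\|.$$

Sum over $i<T$ and take expectations. By Lemma 2 and Cauchy–Schwarz, the terms containing $\mathcal V_{i+1}$ contribute at most $C\mathsf V/\mu_y\le C\eta\mathsf S/\mu_x$. By (22) and (24), the disagreement term contributes at most

$$C\sqrt{\mu_y\mathsf S\cdot\frac{\mathsf S}{\gamma\mu_x}}=C\sqrt{\frac{\mu_x\mu_y}\gamma}\,\frac{\mathsf S}{\mu_x}\le\frac{C\eta\mathsf S}{\mu_x}.$$

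Moreover, $\Phi_0\le P(x_0)$, and (25) gives

$$\Phi_T\ge J(\bar z_T)-\tfrac12\|\widetilde{\mathcal Z}_T\|^2\ge\inf P-CG_T.$$

Together with (27), these bounds show that

$$\mu_x^2\mathsf X\lesssim\mu_x\Delta+\eta\mathsf S.\tag{28}$$

Insert (28) into (23). For small $\eta$, this gives $\mathsf S\lesssim(\mu_y\Delta+T\beta^2\sigma^2)/\kappa$. By (25), (26), and (28),

$$\sum_{i<T}\mathbb ER(\bar z_i)\lesssim\frac{\mu_y\Delta+T\beta^2\sigma^2}{\kappa\mu_x^2}.$$

Substituting $\mu_x=\eta\mu_y/\kappa$ and (7) proves (8). □

## APPENDIX D. PROOF OF THEOREM 4

**(a)** If $\kappa\delta\ge1$, Corollary 1 suffices. Otherwise, let $m=\lceil(\kappa\delta)^{-1/2}\rceil$ and

$$p(t)=\frac{1+T_m(t/\lambda)}{1+T_m(1/\lambda)},$$

where $T_m$ is the Chebyshev polynomial. Since $T_m(1/\lambda)\ge1+m^2\delta\ge1+1/\kappa$, the nonprincipal eigenvalues of $p(W)$ lie in $[0,1-1/(3\kappa)]$. Appendices A–C never use nonnegativity of the entries of $W$. Corollary 1 therefore applies with $\Gamma\asymp\kappa$, and each iteration costs $m$ rounds.

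**(b)** We split a chain of the type used in [15, 16] between distant agents, following [20]. By [22, Lemmas 2–4], there is a function $\Upsilon\ge0$ with $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and universally Lipschitz derivative, such that

$$P(x)=\tfrac12(x_1-1)^2+\sum_{j=1}^N\big[\tfrac12(x_j-x_{j+1})^2+\Upsilon(x_j)\big]$$

satisfies $\|\nabla P(x)\|>1/4$ whenever $x_N=x_{N+1}=0$.

Let $E$ be the Laplacian of a path on $n\ge2$ vertices, and let $S=n^{-2}I+E$. Then

$$0\preceq S^{-1}-n\mathbb 1\mathbb 1^\top\preceq E^\dagger,\qquad E^\dagger_{11}=E^\dagger_{nn}=\sum_{t=1}^{n-1}(t/n)^2\le n/3.$$

Hence $\alpha=(S^{-1})_{1n}\ge2n/3$, and $\theta=(S^{-1})_{11}/\alpha$ lies in $[0,2]$. Obtain $J$ from $P$ by replacing each $\frac12(x_j-x_{j+1})^2$ with

$$\frac{x_jy_{j,1}-x_{j+1}y_{j,n}}{\sqrt\alpha}-\tfrac12y_j^\top Sy_j-\tfrac{\theta-1}2(x_j^2+x_{j+1}^2).$$

Maximizing over $y_j\in\mathbb R^n$ recovers the original term. The function $J$ consists of separable terms and of pairwise terms along the path

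$$x_1,\ y_{1,1},\dots,y_{1,n},\ x_2,\ y_{2,1},\dots$$

Each pairwise term is either bilinear in $(x,y)$ or of the form $-\frac12(y_{j,t}-y_{j,t+1})^2$.

Give the separable terms to every agent. Give the odd and even pairwise terms to two opposite arcs of $\lceil K/4\rceil$ agents, multiplied by $K/\lceil K/4\rceil$. Each local cost is then $C$-smooth and $n^{-2}$-strongly concave, so we can take $n\asymp\sqrt\kappa$. At the origin, $\zeta_0=0$, $\nabla_yJ=0$, and $\Delta\lesssim N$.

A new coordinate can be revealed only by an agent that holds the preceding link and has seen the preceding coordinate. Each successive link therefore requires a crossing between the arcs, and revealing $x_N$ takes $\Omega(NnK)$ rounds for $N\ge2$.

Until then, $\|\nabla P\|>1/4$ at every possible output. Since $P-J$ is nonnegative and $C$-smooth, $\|\nabla P-\nabla_xJ\|^2\lesssim P-J$, so $R\gtrsim1$. Rescaling permits $N\asymp L\Delta/\varepsilon^2$. Finally, $\delta=\sin^2(\pi/K)$ gives $K\asymp\delta^{-1/2}$.

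**(c)** Let $p$ have degree $m$. Markov's polynomial inequality gives $\delta':=1-p(\lambda)\le m^2\delta$. Examples 1–3 use only the action of the mixing matrix on constant vectors and on $\mathrm{col}\{\phi_k\}$. They thus apply with $a=(1-\delta')^2$ and $\gamma=\delta'^2$.

For small $\varepsilon$, these examples force $\Omega((\kappa+\sqrt\kappa/\delta')L\Delta/\varepsilon^2)$ iterations. When $\delta'>1/2$, this already follows from $\Lambda\ge\kappa/6$. Multiplying by $m$ and using

$$m\kappa+\frac{\sqrt\kappa}{m\delta}\ge\frac{2\kappa^{3/4}}{\sqrt\delta}$$

completes the proof. □
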